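\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\Tr}{\mathsf{Tr}}

\title{Path Resampling for Mean-Field Fokker-Planck Equations:\\ Polynomial Complexity from a Lipschitz Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a Lipschitz score, the standing assumption in the analysis of score-based transport modeling, removes the curse of dimensionality from the mean-field Fokker-Planck equation. A Langevin algorithm on path space computes the score and the log-density at any point, the probability flow, the entropy and the entropy production rate. Its cost is polynomial in the dimension, the inverse accuracy and $e^{(L_0+L)T}$, where $L_0$ and $L$ are the Lipschitz constants of the drift and the score. The drift need not be small, nearly linear or a gradient, the constant diffusion matrix may be degenerate, and nothing is trained. For the entropy and its production rate, it suffices that the score be close to a Lipschitz field in mean square. We also obtain score networks of polynomial size, and show that exponential dependence on $L$ is unavoidable.
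\end{abstract}

\section{Introduction}

The mean-field Fokker-Planck equation governs the density of one particle in a large interacting system. We consider it in the form
\begin{equation}\label{MFPE}\tag{MFPE}
\partial_t\rho_t=-\nabla\cdot(b_t\rho_t-D\nabla\rho_t),\qquad
b_t(x)=f_t(x)-\int K(x,y)\rho_t(y)\,dy,\qquad x\in\R^d,
\end{equation}
with a constant matrix $D=\sigma\sigma^\T$. The solution $\rho_t$ is the law of
\begin{equation}\label{sde}
dX_t=b_t(X_t)\,dt+\sqrt2\,\sigma\,dW_t,\qquad X_0\sim\rho_0 .
\end{equation}
The case $K=0$ includes the joint law of finitely many interacting particles.

Simulating \eqref{sde} gives expectations at a cost polynomial in $d$. It does not give the value of the density, the score $s_t=\nabla\log\rho_t$, the probability current, or the entropy $E_t=-\int\rho_t\log\rho_t$. Score-based transport modeling was designed to reach these quantities in high dimension, by Boffi and Vanden-Eijnden \cite{BV} and, for \eqref{MFPE}, by Lu, Wu and Xiang \cite{LWX}. The error analysis in \cite{LWX} assumes that $s_t$ is $L$-Lipschitz and that a trained network approximates it within $\epsilon$. It leaves open whether a small $\epsilon$ can be reached at polynomial cost, by any method. Lipschitz continuity alone does not suggest so, since a general Lipschitz field on $\R^d$ needs exponentially many parameters.

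In this paper, we show that the first assumption suffices. If the score is Lipschitz, all of the above quantities are computable in polynomial time (Theorem~\ref{t1}). For the entropy and its production rate, the bound on $\nabla^2\log\rho_t$ is needed only on average (Theorem~\ref{t2}). In particular, the mere existence of a sufficiently accurate Lipschitz score network, of any size, makes these two quantities computable without finding the network.

The algorithm resamples the noise in \eqref{sde} while keeping the endpoint $X_T=x$ fixed. The conditional law of the noise has an explicit density, which in general is not log-concave. Langevin dynamics nevertheless soon reaches a law with small relative Fisher information. We show that any such law approximately solves a forward-backward stochastic system whose exact solution is the score, and that a Lipschitz score makes this system stable. The unknown score thus appears in the proof but not in the algorithm. For the averaged result, we start the chain from the noise that actually produced $x$. This creates an orthogonality relation that absorbs the large eigenvalues of $\nabla^2\log\rho_t$.

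\subsection*{Related Works}

\paragraph{Score-based transport modeling}
Deterministic particle solvers with a learned score appear in \cite{MRO,BV,LWX}. The guarantees in \cite{BV,LWX,ISH} are conditional on the error of the learned score. A recent convergence theorem for the Landau equation \cite{KLS} works with a Sobolev space of scores in three dimensions.

\paragraph{Sampling under a Lipschitz score}
The closest results concern the Ornstein-Uhlenbeck process. Assuming an $L$-Lipschitz score along this process, Huang et al.\ \cite{HZD} estimate it recursively and sample the initial law at quasi-polynomial cost. He, Lei, Shao and Zhang \cite{HLSZ} reduce the sampling cost to $(d/\eta)^{O(L+1)}$ for accuracy $\eta$, up to polynomial factors. Both works rely on the explicit Gaussian transition kernel. Theorem~\ref{t1} gives polynomial cost for nonlinear and mean-field drifts, where no kernel is available. We know of no earlier averaged result like Theorem~\ref{t2}.

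\paragraph{Monte Carlo methods for PDEs}
The Feynman-Kac estimator of $\rho_T(x)$ has relative variance exponential in $d$, already for product data. Other probabilistic representations of the score are used in \cite{SNJ}. Multilevel methods \cite{HJK,NMC} treat gradient-dependent nonlinearities that are globally Lipschitz. The equation for $\log\rho_t$ is instead quadratic in a gradient of typical size $\sqrt d$.

\paragraph{Earlier ideas used here}
Langevin dynamics on path space is studied in \cite{HSV}. The use of small Fisher information in place of mixing comes from \cite{BCE,LMR}, and starting from the planted configuration is standard in statistical physics \cite{ZK}. Lemma~\ref{stab}(i) combines F\"ollmer's drift \cite{Fo} with the uniqueness argument for forward-backward equations in \cite{MPY}. It is related to the log-Sobolev inequalities of \cite{CHL,BBD}. Our lower bound hides a region among exponentially many, as in \cite{HZ}.

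\section{Methodology}

\subsection{Preliminaries and assumptions}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Set $\ell=\log\rho_0$ and $H_t=\nabla^2\log\rho_t$. We normalize $\|\sigma\|\le1$ and allow $\sigma$ to be singular. Fix $T>0$ and $M\ge1$.

(A.1) The functions $f_t$ and $K$ are smooth. Their spatial derivatives of each order $\ge1$ are bounded and continuous in $t$, and
\[
\|\nabla f_t\|+\|\nabla_xK\|+\|\nabla_yK\|\le L_0 .
\]
The values $|f_t(0)|$, $|K(0,0)|$ and the derivatives of orders one to four are bounded by $M$. For $j\le2$, we have $\|\nabla^j(f_t-f_{t'})(x)\|\le M(1+|x|)|t-t'|^{1/2}$.

(A.2) The function $\ell$ is smooth, with bounded derivatives of each order $\ge2$. The quantities $\sup\ell$, $|\ell(0)|$, $|\nabla\ell(0)|$, $\|\nabla^2\ell\|$ and $\|\nabla^3\ell\|$ are at most $M$, and $\int e^{|x|/M}\rho_0\le2$.

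(A.3) For all $t\le T$ and $x\in\R^d$, we have $\|H_t(x)\|\le L$.

The last condition is assumption (A.3) of \cite{LWX}. Throughout, $c$ is an absolute constant that may change from line to line, and
\[
\C=\bigl(2dM(1+L)(1+T)\,e^{(L_0+L)T}\bigr)^{c},\qquad \C_x=\C\,(1+|x|)^c .
\]
Only $L_0$, $L$ and $T$ enter exponentially, so $M$ may grow polynomially with $d$. We charge unit cost for an arithmetic operation, a Gaussian sample, a sample from $\rho_0$, and an evaluation of $f$, $K$, $\ell$ or one of their derivatives of order at most two.

\subsection{Polynomial complexity for mean-field Fokker-Planck equations}

Let $X_{0,t}$ be the probability flow, that is, the flow of the velocity field $b_t-Ds_t$. It pushes $\rho_0$ forward to $\rho_t$.

\begin{theorem}\label{t1}
Assume (A.1)--(A.3). For every $x\in\R^d$, $t\le T$ and $\eta\in(0,1)$, each of
\[
\nabla\log\rho_t(x),\qquad \log\rho_t(x),\qquad X_{0,t}(x),\qquad E_t,\qquad \frac{d}{dt}E_t
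\]
can be computed with root mean square error $\eta$ at cost $\C_x\,\eta^{-c}$.
\end{theorem}

The density is therefore obtained to small \emph{relative} error, even where it is exponentially small. If $L_0$ and $L$ are bounded, the cost remains polynomial for $T=O(\log(d/\eta))$.

To remove (A.3), we measure how far it fails. For $L\ge0$, define
\[
\mathcal R(L)=\int_0^T\!\!\int\Tr\bigl[(|H_t(x)|-L)_+^2\bigr]\rho_t(x)\,dx\,dt,\qquad
\mathcal E=\sqrt2\,e^{(L_0+3L)T}\,\mathcal R(L)^{1/2}.
\]
Here $|H|$ is the absolute value of a symmetric matrix. Let $I_*=\sup_{t\le T}\int|s_t|^2\rho_t$, which is at most $\C$ by \eqref{apriori} below.

\begin{theorem}\label{t2}
Assume only (A.1) and (A.2), and let $L\ge0$ and $\eta\in(0,1)$ be arbitrary.

(a) At cost $\C\eta^{-c}$ one can generate a pair $(\hat x,\hat s)$, coupled to $X_T\sim\rho_T$, with
\[
\|\hat x-X_T\|_2\le\eta,\qquad \|\hat s-s_T(X_T)\|_2\le\mathcal E+\eta .
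\]

(b) At the same cost, $E_t$ and $dE_t/dt$ can be computed for any $t\le T$ with root mean square error at most $(1+T)\,\mathcal E\,(2I_*^{1/2}+\mathcal E)+\eta$.

(c) For every vector field $\tilde s_t$ that is $L$-Lipschitz in $x$,
\[
\mathcal R(L)\le\C\Bigl(\int_0^T\!\!\int|\tilde s_t-s_t|^2\rho_t\,dx\,dt\Bigr)^{1/3}.
\]
\end{theorem}

The factor in front of $\mathcal R(L)^{1/2}$ in $\mathcal E$ does not depend on the dimension. Suppose for example that $T\ge1$ and $\int_0^T\!\int\Tr e^{8T|H_t|}\rho_t\le M$. The choice $L=T^{-1}\log(M/\eta)$ gives $\mathcal E\le e^{L_0T}\eta$, so an exponential moment already yields any accuracy at polynomial cost.

By (c), if some $L$-Lipschitz field has score matching error $\delta$, then the entropy and its production rate are computable within $\C\delta^{1/6}+\eta$. The algorithm never sees that field.

Theorem~\ref{t1} also supplies the networks that transport modeling needs.

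\begin{corollary}\label{cor}
Assume (A.1)--(A.3). Suppose that, for all $R\ge1$, $t\le T$ and $j\le2$, the functions $\nabla\ell$, $\nabla^jf_t$ and $\nabla_x^jK$ can be approximated within $1/R$ on the ball of radius $R$ by ReLU networks with at most $(2MR)^a$ parameters. Then for every $t\le T$ and $\eta\in(0,1)$, some ReLU network with at most $(\C/\eta)^{c(1+a)}$ parameters is within $\eta$ of $s_t$ in $L^2(\rho_t)$.
\end{corollary}

The proofs can be found in Appendix~\ref{app}.

\subsection{Path resampling algorithm}

The algorithm has one parameter $n\ge2$. Set
\[
h=T/n,\qquad \tau=n^{-3},\qquad J=\lceil n^{7/2}\rceil,\qquad m=\lceil n^{1/2}\rceil,\qquad \Lambda=n^{1/25},
\]
and let $\Pi$ clip each coordinate to $[-\Lambda,\Lambda]$. Given drifts $\hat b_0,\dots,\hat b_n$, a point $\hat x$ and $z=(z_1,\dots,z_n)\in\R^{nd}$, define a backward path and its adjoint by
\begin{equation}\label{rec}
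\begin{aligned}
y_0&=\hat x,& y_{k+1}&=y_k-h\hat b_{n-k}(y_k)+\sqrt{2h}\,\sigma z_{k+1},\\
\hat p_n&=\nabla\ell(y_n),& \hat p_k&=\hat p_{k+1}-h\bigl[\nabla\hat b_{n-k}(y_k)^\T\hat p_{k+1}+\nabla(\nabla\cdot\hat b_{n-k})(y_k)\bigr].
\end{aligned}
\end{equation}
Put $\hat g(z)=\sqrt{2h}\,(\sigma^\T\hat p_1,\dots,\sigma^\T\hat p_n)$. Below, every $\xi$ is a fresh standard Gaussian vector.

\paragraph{Algorithm 1 (Path resampling)}
\begin{enumerate}
\item Draw $\hat X_0^1,\dots,\hat X_0^n$ independently from $\rho_0$, and iterate
\[
\hat b_k(y)=f_{kh}(y)-\frac1n\sum_{i=1}^nK(y,\hat X_k^i),\qquad
\hat X_{k+1}^i=\hat X_k^i+h\hat b_k(\hat X_k^i)+\sqrt{2h}\,\sigma\xi_k^i .
\]
\item \emph{Pointwise mode:} given $x$, set $\hat x=x$ and start each chain from an independent standard Gaussian $z$.

\emph{Sample mode:} draw $\hat X_0\sim\rho_0$ and iterate $\hat X_{k+1}=\hat X_k+h\hat b_k(\hat X_k)+\sqrt{2h}\,\sigma\xi_k$. Set $\hat x=\hat X_n$ and start every chain from $z=(-\xi_{n-1},\dots,-\xi_0)$.
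\item Run $m$ chains independently. For each, draw $j$ uniformly from $\{J,\dots,2J-1\}$, perform $j$ steps of
\[
z\leftarrow z+\tau\bigl(\hat g(z)-z\bigr)+\sqrt{2\tau}\,\xi,
\]
and record $\Pi\hat p_0(z)$.
\item Output $\hat x$ and the average $\hat s$ of the recorded vectors.
\end{enumerate}

\begin{proposition}[Error analysis]\label{err}
Algorithm 1 costs $O(d^3n^6)$. Under (A.1)--(A.3), the pointwise mode satisfies
\[
\|\hat s-s_T(x)\|_2\le\C_x\,n^{-1/5}.
\]
Under (A.1) and (A.2), for every $L\ge0$, the sample mode satisfies
\[
\|\hat x-X_T\|_2\le\C n^{-1/5},\qquad \|\hat s-s_T(X_T)\|_2\le\mathcal E+\C n^{-1/5},
\]
where $X$ solves \eqref{sde} with the same initial point and noise as $\hat X$.
\end{proposition}

\paragraph{Remark}
The errors come from the mean field, the two time steps, the finite length of the chains, the clipping and the final average. Steps 1--4 do not use $L$, which only determines how large $n$ must be. We have not tried to optimize the exponents.

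\section{Examples}

\subsection{Weakly interacting particles}

Consider $N$ particles in $\R^{\bar d}$, initially independent with density $\bar\rho_0$, and obeying
\[
dx^i_t=\Bigl(\bar f(x_t^i)-\sum_{j}\alpha_{ij}\bar K(x_t^i,x_t^j)\Bigr)dt+\sqrt2\,\bar\sigma\,dW_t^i .
\]
Assume that $\nabla\bar f$, $\bar K$ and $\nabla\log\bar\rho_0$ are bounded with all their derivatives, that $\bar\rho_0$ has an exponential moment, and that $\|\bar\sigma\|\le1$. Put $\bar\alpha=\max_i\sum_j(|\alpha_{ij}|+|\alpha_{ji}|)$. This covers mean-field weights, sparse graphs and nonreciprocal couplings. For bounded $\bar\alpha$, the joint density in dimension $N\bar d$ satisfies (A.1) and (A.2), with $L_0$ independent of $N$ and $M$ polynomial in $N$.

\begin{proposition}\label{weak}
For every $T$ there are $\alpha_*>0$ and $L$, independent of $N$, such that the joint density satisfies (A.3) whenever $\bar\alpha\le\alpha_*$. One can take $\alpha_*\to\infty$ as $T\to0$.
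\end{proposition}

Theorem~\ref{t1} then computes the exact $N$-particle density and entropy at cost polynomial in $N/\eta$. The one-particle dynamics may be multistable, irreversible or degenerate.

\subsection{A hidden shear flow}

The second example shows that the exponential factor in $\C$ cannot be removed.

\begin{proposition}\label{lower}
For all large $k$ there is a family of equations satisfying (A.1)--(A.3), with a common $\rho_0$ and
\[
d=k+1,\quad K=0,\quad D=I,\quad T=1,\quad L_0\le c,\quad L\le ck,\quad M\le k^c,
\]
and a point $x_*$ with $|x_*|\le c\sqrt k$, with the following property. Any algorithm that finds $\log\rho_1(x_*)$ within $k$, with probability $2/3$ on every member of the family, must evaluate $f$ or its derivatives at $e^{k/8}/3$ points or more.
\end{proposition}

\section{Conclusions}

This paper shows that the regularity assumed in score-based transport modeling makes the mean-field Fokker-Planck equation tractable, including the pointwise density and the entropy production. The cost grows exponentially with the Lipschitz constant of the score, as it must, and an averaged bound suffices for the entropy. The results concern complexity: the exponents are large, and we do not show that gradient training finds the networks of Corollary~\ref{cor}. State-dependent diffusion matrices, which are allowed in \cite{LWX}, are not covered.

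\appendix
\section{Proofs}\label{app}

We first describe the conditional law of the noise and prove two lemmas. Proposition~\ref{err} follows from these, and the main results follow from it. All moment orders $q$ are absolute constants.

\subsection{The conditional law of the noise}

By (A.1), (A.2) and Gr\"onwall's inequality, $\|\sup_t|X_t|\|_q\le\C$ and $\|X_t-X_{t'}\|_q\le\C|t-t'|^{1/2}$. Hence $b$ satisfies the bounds on $f$ in (A.1), with $\C$ in place of $M$, and $\|\nabla b_t\|\le L_0$.

Let $\W$ be Wiener measure on paths $B:[0,T]\to\R^d$, with filtration $\mathcal F_u$, and write $B^*=\sup_u|B_u|$. For $x\in\R^d$, define
\[
Y_u=x-\int_0^ub_{T-v}(Y_v)\,dv+\sqrt2\,\sigma B_u,\qquad
F=\ell(Y_T)-\int_0^T\nabla\cdot b_{T-u}(Y_u)\,du .
\]
With $A_u=\nabla b_{T-u}(Y_u)$ and $\Gamma_u=\nabla(\nabla\cdot b_{T-u})(Y_u)$, let $p$ solve
\[
\dot p_u=A_u^\T p_u+\Gamma_u,\qquad p_T=\nabla\ell(Y_T).
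\]
Then $\nabla_xF=p_0$. The derivative of $F$ in a Cameron-Martin direction $\phi$ is $\int_0^T\sqrt2\,\sigma^\T p_u\cdot\dot\phi_u\,du$. Gr\"onwall's inequality gives
\begin{equation}\label{growth}
\begin{gathered}
\sup_u(|Y_u|+|p_u|)+\|\nabla_x^2F\|+\|\nabla_x^3F\|\le\C(1+|x|+B^*),\\
-\C(1+|x|+B^*)^2\le F\le\C .
\end{gathered}
\end{equation}

In \eqref{sde}, put $B_u=W_{T-u}-W_T$ and $x=X_T$, so that $Y_u=X_{T-u}$. For fixed $W$, the map $X_0\mapsto X_T$ is a diffeomorphism with Jacobian $\exp\int_0^T\nabla\cdot b_t(X_t)\,dt$. Thus $(X_T,B)$ has law $e^F\,dx\,d\W$. Consequently
\[
\rho_T(x)=\E_\W e^F,\qquad P_x:=\operatorname{Law}(B\mid X_T=x)=\frac{e^F}{\rho_T(x)}\,\W,\qquad s_T(x)=\E_{P_x}p_0 .
\]
In particular $\rho$ is positive, smooth in $x$ and a classical solution.

Jensen's inequality and \eqref{growth} give $\log(dP_x/d\W)\le\C(1+|x|)^2$. We turn such bounds into moments as follows. If $\nu=\Phi\W$, $V\ge0$ and $\E_\W e^V\le2$, then $\nu(V>\log\Phi+a)\le2e^{-a}$ for all $a>0$. Therefore
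\begin{equation}\label{mom}
\|V\|_{L^q(\nu)}\le\|\log_+\Phi\|_{L^q(\nu)}+c .
\end{equation}
Taking $V=(B^*)^2/(cdT)$ yields $\|B^*\|_{L^q(P_x)}\le\C(1+|x|)$. Differentiating $\log\E_\W e^F$ and using \eqref{growth}, we obtain, without (A.3),
\begin{equation}\label{apriori}
\|\nabla^j\log\rho_t(x)\|\le\C(1+|x|)^j,\qquad j=1,2,3 .
\end{equation}

Write $S_u=s_{T-u}(Y_u)$, and abbreviate $H_{T-u}(Y_u)$ to $H$. By the Markov property,
\[
\E_\W[e^F\mid\mathcal F_u]=\rho_{T-u}(Y_u)\exp\Bigl(-\int_0^u\nabla\cdot b_{T-v}(Y_v)\,dv\Bigr),\qquad
\E_{P_x}[p_u\mid\mathcal F_u]=S_u .
\]
By Girsanov's theorem, $\tilde B_u=B_u-\int_0^u\sqrt2\,\sigma^\T S_v\,dv$ is a Brownian motion under $P_x$. Differentiate the equation
\begin{equation}\label{HJ}
\partial_t\log\rho=-\nabla\cdot b-b\cdot s+\Tr(D\nabla s)+|\sigma^\T s|^2
\end{equation}
in $x$ and apply It\^o's formula. This gives
\begin{equation}\label{dS}
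dS_u=(A_u^\T S_u+\Gamma_u)\,du+\sqrt2\,H\sigma\,d\tilde B_u .
\end{equation}
Finally, $\log\rho_T(x)=\E_{P_x}F-\KL(P_x\Vert\W)$, which reads
\begin{equation}\label{logrho}
\log\rho_T(x)=\E_{P_x}\Bigl[\ell(Y_T)-\int_0^T\bigl(\nabla\cdot b_{T-u}(Y_u)+|\sigma^\T S_u|^2\bigr)du\Bigr].
\end{equation}

\subsection{Proof: Lemma~\ref{stab}}

Let $I_k=[(k-1)h,kh]$ and $z_k=(B_{kh}-B_{(k-1)h})/\sqrt h$. Under $\W$, the vector $z$ has the standard Gaussian law $\gamma$ on $\R^{nd}$ and is independent of the Brownian bridges on the intervals $I_k$. Under $P_x$ its law is
\[
\pi_x=\frac{e^{\bar F}}{\rho_T(x)}\,\gamma,\qquad \bar F=\log\E_\W[e^F\mid z],
\]
and
\begin{equation}\label{gradF}
\nabla_{z_k}\bar F=\sqrt{2/h}\;\E_{P_x}\Bigl[\int_{I_k}\sigma^\T p_u\,du\Bigm| z\Bigr].
\end{equation}
For a probability measure $\mu=G\pi_x$ with $G$ smooth and positive, we call $\nu=G(z)P_x$ its \emph{lift}. We write $I(\mu)=\E_\mu|\nabla\log G|^2$ for its relative Fisher information.

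\begin{lemma}[Nearly stationary laws give the score]\label{stab}
Let $\kappa=2L_0+6L$.

(i) Under (A.3), if $B^*$ has all moments under $\nu$, then
\[
|\E_\nu p_0-s_T(x)|^2\le Le^{\kappa T}I(\mu).
\]

(ii) Without (A.3), let $(x,\mu)$ be random, with $x\sim\rho_T$, $\E[\mu\mid x]=\pi_x$ and $\E I(\mu)<\infty$. Then for every $L\ge0$,
\[
\E|\E_\nu p_0-s_T(x)|^2\le e^{\kappa T}\bigl(L\,\E I(\mu)+2\mathcal R(L)\bigr).
\]
\end{lemma}

\begin{proof}
We may assume $I(\mu)<\infty$. The density $\Phi=G(z)e^F/\rho_T(x)$ of $\nu$ has Malliavin derivative
\[
\mathsf D_u\Phi=\Phi\,\bigl(\sqrt2\,\sigma^\T p_u+h^{-1/2}\nabla_{z_k}\log G\bigr),\qquad u\in I_k .
\]
The factor in parentheses is in $L^2(\nu\otimes du)$, so $\sqrt\Phi\in\mathbb D^{1,2}$ and $\Phi\in\mathbb D^{1,1}$. For such $\Phi$, Clark's formula $\Phi=1+\int_0^T\E_\W[\mathsf D_u\Phi\mid\mathcal F_u]\cdot dB_u$ holds \cite{KOL}. Girsanov's theorem then gives a $\nu$-Brownian motion $\beta$ with
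\[
dB_u=(\sqrt2\,\sigma^\T\bar p_u+e_u)\,du+d\beta_u,\qquad \bar p_u=\E_\nu[p_u\mid\mathcal F_u].
\]
Here $e_u=h^{-1/2}\E_\nu[\nabla_{z_k}\log G\mid\mathcal F_u]$ on $I_k$, so $\E_\nu\int_0^T|e_u|^2du\le I(\mu)$.

Set $r=\bar p-S$ and $w=\sqrt2\,\sigma^\T r+e$, so that $d\tilde B=w\,du+d\beta$. Since $A$ and $\Gamma$ are adapted, $\bar p_u-\int_0^u(A^\T\bar p+\Gamma)\,dv$ is a $\nu$-martingale. Subtracting \eqref{dS} gives
\begin{equation}\label{dr}
dr=(A^\T r-\sqrt2\,H\sigma w)\,du+d\mathcal M,\qquad r_T=0,\qquad r_0=\E_\nu p_0-s_T(x),
\end{equation}
with a continuous martingale $\mathcal M$.

In case (i), let $\E$ denote $\E_\nu$. In case (ii), reveal $(x,\mu)$ at time zero and then draw $B\sim\nu$. The pair $(x,B)$ then has the law of $(X_T,B)$ in \eqref{sde}. In both cases, \eqref{growth} and \eqref{apriori} show that $\sup|r|$, $\sup\|H\|$ and $\sup|\mathcal M|$ have all moments. The stochastic integrals below therefore have mean zero.

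Split $H=H'+H''$, where $H'$ is obtained by clipping the eigenvalues to $[-L,L]$. In case (i), $H''=0$. Write $\langle\cdot,\cdot\rangle_u^T$ for the covariation on $[u,T]$, summed over coordinates. It\^o's formula gives
\begin{equation}\label{energy}
\E|r_u|^2=\E\int_u^T\bigl[-2r\cdot A^\T r+2\sqrt2\,r\cdot H'\sigma w+2\sqrt2\,r\cdot H''\sigma w\bigr]dv-\E\langle\mathcal M,\mathcal M\rangle_u^T .
\end{equation}
The first two terms in the bracket add up to at most
\[
2L_0|r|^2+2\sqrt2L|r|\bigl(\sqrt2|r|+|e|\bigr)\le\kappa|r|^2+L|e|^2 .
\]
Gr\"onwall's inequality, backward from $T$, proves (i).

For (ii), let $\mathcal G_u$ be generated by $x$ and by $B$ up to time $u$; it does not contain $\mu$. Given $x$, the path $B$ has law $P_x$. Hence $\E[\bar p_u\mid\mathcal G_u]=\E[p_u\mid\mathcal G_u]=S_u$, and $\tilde B$ is a $\mathcal G$-Brownian motion. It follows that
\begin{equation}\label{orth}
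\E[r_u\mid\mathcal G_u]=0,\qquad \E[w_u\mid\mathcal G_u]=0\quad\text{for a.e. }u .
\end{equation}
The process $U_u=\sqrt2\int_0^uH''\sigma\,d\tilde B$ is $\mathcal G$-adapted and has all moments. So $\E[r_u\cdot U_u]=0$ for every $u$. The product rule, \eqref{dr} and $d\tilde B=w\,du+d\beta$ give
\[
0=\E\int_u^T\bigl[U\cdot(A^\T r-\sqrt2\,H\sigma w)+\sqrt2\,r\cdot H''\sigma w\bigr]dv+\E\langle\mathcal M,U\rangle_u^T .
\]
The first term in the bracket has mean zero by \eqref{orth}, because $U$, $A$ and $H$ are $\mathcal G$-adapted. The $H''$ term and the last term of \eqref{energy} therefore sum to
\[
-2\E\langle\mathcal M,U\rangle_u^T-\E\langle\mathcal M,\mathcal M\rangle_u^T
\le\E\langle U,U\rangle_u^T\le2\,\E\int_0^T\Tr[(H'')^2]\,dv=2\mathcal R(L).
\]
The last equality uses $Y_v\sim\rho_{T-v}$. Gr\"onwall's inequality proves (ii).
\end{proof}

\subsection{Proof: Lemma~\ref{disc}}

Put $\varepsilon_n=(\log n/n)^{1/2}$ and
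\[
\omega(B)=\sup_{|u-v|\le h}|B_u-B_v|,\qquad
\zeta=\max_{j\le2}\,\max_{k\le n}\,\sup_{|t-kh|\le h}\,\sup_y\frac{\|\nabla^j(\hat b_k-b_t)(y)\|}{1+|y|}.
\]

\begin{lemma}[Discretization]\label{disc}
We have $\|\zeta\|_q\le\C\varepsilon_n$ and, in sample mode, $\|\hat x-X_T\|_q\le\C\varepsilon_n$. For every $x$, $\hat x$ and every path $B$ with normalized increments $z$,
\begin{equation}\label{path}
\max_k\sup_{|u-kh|\le h}|\hat p_k(z)-p_u|\le\C(1+|x|+|\hat x|+B^*+\zeta)^c\bigl(|\hat x-x|+\omega(B)+h+\zeta\bigr).
\end{equation}
For all $z$ and $z'$,
\begin{equation}\label{lip}
\max_k|\hat p_k(z)-\hat p_k(z')|\le\C(1+|\hat x|+\zeta+|z|+|z'|)\,|z-z'| .
\end{equation}
\end{lemma}

\begin{proof}
Couple the particles to independent solutions $X^i$ of \eqref{sde} with the same initial points and noises. Let
\[
\zeta_0=\max_{j\le2}\max_{k\le n}\sup_y\frac1{1+|y|}\Bigl\|\frac1n\sum_i\nabla_x^jK(y,X^i_{kh})-\E\nabla_x^jK(y,X_{kh})\Bigr\| .
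\]
Subtracting $\nabla_x^jK(y,0)$ from each summand and from its mean does not change $\zeta_0$. The new summands are bounded by $M|X^i_{kh}|$ and are $M|X_{kh}^i|$-Lipschitz in $y$. Up to an error $\C/n$ in $L^q$, we may thus discard $|y|>n$ and replace the remaining ball by a $1/n$-net with at most $(3n^2)^d$ points. Symmetrize, condition on the $X^i$, and apply the sub-Gaussian maximal inequality over the net, $j$, $k$ and the tensor entries. This gives $\|\zeta_0\|_q\le\C\varepsilon_n$.

The mean distance $\Delta_k=n^{-1}\sum_i|\hat X_k^i-X^i_{kh}|$ satisfies
\[
\Delta_{k+1}\le(1+2L_0h)\Delta_k+\frac1n\sum_i\Bigl[h\zeta_0(1+|X^i_{kh}|)+\int_{kh}^{(k+1)h}|b_t(X_t^i)-b_{kh}(X^i_{kh})|\,dt\Bigr].
\]
Each integral has $L^q$ norm at most $\C h^{3/2}$, so $\|\max_k\Delta_k\|_q\le\C\varepsilon_n$. The bound on $\zeta$ follows from $\zeta\le\zeta_0+M\max_k\Delta_k+\C\sqrt h$. The same recursion applies to the additional particle of the sample mode.

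For the pathwise bounds, note that $\|\nabla\hat b_k\|\le L_0$ and $|\hat b_k(0)|\le\C+\zeta$. The second and third derivatives of $\hat b_k$ are bounded by $2M$. The noise cancels in $y_k-Y_{kh}$, so
\[
|y_{k+1}-Y_{(k+1)h}|\le(1+L_0h)|y_k-Y_{kh}|+h\sup_{u\in I_{k+1}}\bigl[L_0|Y_u-Y_{kh}|+\zeta(1+|Y_u|)\bigr].
\]
Here $|Y_u-Y_{kh}|\le\sqrt2\,\omega(B)+\C h(1+|x|+B^*)$. This bounds $y_k-Y_u$ by the right side of \eqref{path}. Next compare the linear recursion for $\hat p_k$ with the equation for $p$, using \eqref{growth}. Gr\"onwall's inequality gives \eqref{path}.

Similarly, $\max_k|y_k(z)-y_k(z')|\le e^{L_0T}\sqrt{2T}\,|z-z'|$ and $\max_k|\hat p_k(z)|\le\C(1+|\hat x|+\zeta+|z|)$. These two bounds give \eqref{lip}.
\end{proof}

\subsection{Proof: Proposition~\ref{err}}

\begin{proof}
The algorithm evaluates \eqref{rec} $O(mJ)=O(n^4)$ times, each at cost $O(d^3n^2)$. The bound on $\hat x$ is in Lemma~\ref{disc}.

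We treat both modes together. In pointwise mode, $\C$ stands for $\C_x$ and $\mathcal E=0$. In sample mode, $x$ stands for $X_T$. Let $\mathcal I$ be generated by the particles of step 1 and, in sample mode, by the additional particle and its Brownian path. Given $\mathcal I$, the $m$ chains are independent and identically distributed.

We compare one chain with the diffusion
\[
dZ_\theta=(\nabla\bar F(Z_\theta)-Z_\theta)\,d\theta+\sqrt2\,dW'_\theta,
\]
started in the same way. This is the Langevin diffusion of the smooth positive probability density $\pi_x$, so it is nonexplosive and reversible. Let $\mu_\theta=G_\theta\pi_x$ be its law given $\mathcal I$. Draw $B^\theta$ from $P_x(\cdot\mid z=Z_\theta)$. Given $\mathcal I$, the law of $B^\theta$ is the lift of $\mu_\theta$. Put $\Theta=J\tau\ge\sqrt n$, and let $\vartheta$ be independent and uniform on $[\Theta,2\Theta]$.

\emph{Step 1: moments.} Uniformly in $\theta$,
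\begin{equation}\label{m2}
\|(B^\theta)^*\|_q\le\C,\qquad \|\omega(B^\theta)\|_q\le\C\sqrt{h\log n},\qquad \|Z_\theta\|_q\le\C\sqrt{n\log n}.
\end{equation}
The third bound follows from the second, since $|z|\le\sqrt{n/h}\,\omega(B)$.

In sample mode, $Z_0$ has law $\pi_x$ given $x$. Hence $\E[\mu_\theta\mid x]=\pi_x$ and $B^\theta$ is a Brownian motion, which gives \eqref{m2}.

In pointwise mode, Jensen's inequality and \eqref{growth} give
\[
\log G_0=\log\rho_T(x)-\bar F\le\C\,\E_\W[1+(B^*)^2\mid z].
\]
The function $g\mapsto g(\log_+g)^q$ is convex for $q\ge1$, and $G_\theta$ is the image of $G_0$ under a reversible Markov semigroup. Therefore
\begin{equation}\label{warm}
\E_{\mu_\theta}(\log_+G_\theta)^q\le\E_\gamma(\log_+G_0)^q\le\C .
\end{equation}
The lift has density at most $G_\theta e^{\C}$ with respect to $\W$. Now \eqref{m2} follows from \eqref{mom}, applied to $V=(B^*)^2/(cdT)$ and to $V=\omega(B)^2/(cdh\log n)$.

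\emph{Step 2: Fisher information.} We claim that $\E\KL(\mu_\Theta\Vert\pi_x)\le\C\log n$. In pointwise mode this follows from \eqref{warm}.

In sample mode, by monotonicity it suffices to consider the time $\theta_0=\log n\le\Theta$. Let $Q=N(Z_0/n,(1-n^{-2})I)$, the law at time $\theta_0$ of the Ornstein-Uhlenbeck process started from $Z_0$. Then
\[
\E\KL(\mu_{\theta_0}\Vert\pi_x)=\E\KL(\mu_{\theta_0}\Vert Q)+\E\log\frac{dQ}{d\gamma}(Z_{\theta_0})-\E\KL(\pi_x\Vert\gamma).
\]
By Girsanov's theorem and \eqref{gradF}, the first term is at most $\frac14\int_0^{\theta_0}\E|\nabla\bar F(Z_\theta)|^2d\theta\le\C\log n$. For the second, $\log(dQ/d\gamma)(z)\le d/n+|z||Z_0|/n$. Both $Z_0$ and $Z_{\theta_0}$ have unconditional law $\gamma$, so this term is at most $2d$. The last term is nonpositive, and the claim follows.

Entropy dissipation gives $\int_\Theta^{2\Theta}I(\mu_\theta)\,d\theta\le\KL(\mu_\Theta\Vert\pi_x)$. Apply Lemma~\ref{stab} for almost every $\theta$ and average over $\theta$. We obtain
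\begin{equation}\label{ideal}
\bigl\|\E[p_0(B^\vartheta)\mid\mathcal I]-s_T(x)\bigr\|_2\le\mathcal E+\C n^{-1/4}\sqrt{\log n}.
\end{equation}

\emph{Step 3: the implemented chain.} Let $\underline\theta=\tau\lfloor\theta/\tau\rfloor$. By \eqref{gradF}, \eqref{path}, \eqref{m2} and H\"older's inequality,
\[
\|\nabla\bar F(Z_\theta)-\hat g(Z_\theta)\|_2\le\C\varepsilon_n .
\]
Also $\|Z_\theta-Z_{\underline\theta}\|_4\le\C(\tau\sqrt{n\log n}+\sqrt{n\tau})\le\C/n$. By \eqref{lip}, this gives $\|\hat g(Z_\theta)-\hat g(Z_{\underline\theta})\|_2\le\C\varepsilon_n$.

Interpolate the implemented chain by freezing its drift between grid times. Let $\mathcal K$ be the KL divergence of the path law of $Z$ on $[0,2\Theta]$ from that of the interpolated chain, given $\mathcal I$. Girsanov's theorem gives
\[
\E\mathcal K\le\frac14\int_0^{2\Theta}\E\bigl|\nabla\bar F(Z_\theta)-\hat g(Z_{\underline\theta})-Z_\theta+Z_{\underline\theta}\bigr|^2d\theta\le\C n^{-1/2}\log n .
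\]

\emph{Step 4: the output.} The recorded vector is bounded by $\sqrt d\,\Lambda$, and its time $j\tau$ has the law of $\underline\vartheta$. We pass from $\hat s$ to the conditional mean in \eqref{ideal} through four replacements, with the following errors in $L^2$.
\begin{itemize}
\item Replacing $\hat s$ by its mean given $\mathcal I$ costs $\Lambda\sqrt{d/m}$.
\item Replacing that mean by $\E[\Pi\hat p_0(Z_{\underline\vartheta})\mid\mathcal I]$ costs $\C\Lambda(\E\mathcal K)^{1/2}$, by Pinsker's inequality.
\item Replacing $\hat p_0(Z_{\underline\vartheta})$ by $p_0(B^\vartheta)$ costs $\C\varepsilon_n$, by \eqref{path} and \eqref{lip}.
\item Removing $\Pi$ costs $\Lambda^{-5}\|p_0(B^\vartheta)\|_{12}^6\le\C n^{-1/5}$.
\end{itemize}
Since $\Lambda n^{-1/4}\sqrt{\log n}\le cn^{-1/5}$, the proposition follows from \eqref{ideal}.
\end{proof}

\subsection{Proof: Theorem~\ref{t2}}

\begin{proof}
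Part (a) is Proposition~\ref{err}.

For (b), average \eqref{logrho} over $x\sim\rho_T$. The same can be done for every horizon, so
\[
E_t=-\E\ell(X_0)+\int_0^t\E\bigl[\nabla\cdot b_v(X_v)+|\sigma^\T s_v(X_v)|^2\bigr]dv .
\]
Run the sample mode with horizon $v$, and estimate the integrand by $\nabla\cdot\hat b_n(\hat x)+|\sigma^\T\hat s|^2$. By Proposition~\ref{err} and Lemma~\ref{disc}, the bias is at most $\mathcal E(2I_*^{1/2}+\mathcal E)+\C n^{-1/5}$. Here we used $\mathcal E\le\C$, which follows from \eqref{apriori}. The standard deviation is at most $\C\Lambda^2$. Average $n$ independent runs, with $v=t$ for the rate and with $v$ uniform on $[0,t]$ for the entropy. Estimate $\E\ell(X_0)$ by a sample mean. This proves (b).

For (c), let $\delta$ be the integral in the statement. Since $\mathcal R(L)\le\C$, we may assume $0<\delta\le1$; the case $\delta=0$ follows by a limit. Put $R=\delta^{-1/36}$ and $\iota=\delta^{1/4}/\C$. By \eqref{apriori}, the constant can be chosen so that $\iota\le1$ and
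\[
\rho_t(x)\le3\rho_t(x+\iota\xi)\qquad\text{for }|x|\le R,\ |\xi|=1 .
\]
Let $\tilde H(x)$ be the average of $\nabla\tilde s_t$ over the ball of radius $\iota$ around $x$. Then $\|\tilde H\|\le L$. Singular values are $1$-Lipschitz from the Frobenius norm $\|\cdot\|_F$ to the Euclidean norm, so
\[
\Tr[(|H_t|-L)_+^2]\le\|H_t-\tilde H\|_F^2 .
\]
For $|x|\le R$, compare $H_t$ with its average over the ball using \eqref{apriori}, and apply the divergence theorem to $s_t-\tilde s_t$. This gives
\[
\|H_t(x)-\tilde H(x)\|_F\le\C R^3\iota+\frac d\iota\,\E_\xi|(s_t-\tilde s_t)(x+\iota\xi)|,
\]
with $\xi$ uniform on the unit sphere. The region $|x|>R$ contributes at most $\C R^{-12}$ to $\mathcal R(L)$, by \eqref{apriori} and the moments of $X_t$. Hence
\[
\mathcal R(L)\le\C\bigl(R^6\iota^2+\delta/\iota^2+R^{-12}\bigr)\le\C\delta^{1/3}.\qedhere
\]
\end{proof}

\subsection{Proof: Theorem~\ref{t1} and Corollary~\ref{cor}}

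\begin{proof}[Proof of Theorem~\ref{t1}]
The score is given by Proposition~\ref{err} with horizon $t$. The entropy and its rate are given by Theorem~\ref{t2}, since $\mathcal R(L)=0$.

The two remaining quantities come from the equations
\[
\tfrac{d}{dv}X_{0,v}=(b_v-Ds_v)(X_{0,v}),\qquad
dY_u=(-b_{t-u}+2Ds_{t-u})(Y_u)\,du+\sqrt2\,\sigma\,d\tilde B_u,
\]
together with \eqref{logrho}. Both drifts are $(L_0+2L)$-Lipschitz and bounded by $\C(1+|y|)$. Start $Y$ from $y$ and take expectations in \eqref{dS}. With (A.3), this gives $|s_t(y)-s_{t-u}(y)|\le\C(1+|y|)\sqrt u$, so the drifts are also $\frac12$-H\"older in time.

Use the Euler scheme with $n'$ steps. At each step, project the current point onto the ball of radius $n'$. Estimate $s$, $b$ and $\nabla\cdot b$ there by a fresh run of the pointwise mode. Since $|\hat s|\le\sqrt d\,\Lambda$, interpolation between $L^2$ and $L^\infty$ shows that $n=\C(n')^c$ makes these estimates accurate to $1/n'$ in $L^4$, conditionally on the past. The projected drift has the same Lipschitz constant and differs from the true one by at most $\C|y|^2/n'$.

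Gr\"onwall's inequality now bounds the $L^4$ error of both schemes by $\C_x/\sqrt{n'}$. This gives $X_{0,t}(x)$. The functions in \eqref{logrho} have gradients of linear growth, so the Riemann sum for the bracket has $L^2$ error $\C_x/\sqrt{n'}$. Averaging $n'$ independent copies gives $\log\rho_t(x)$. Take $n'=\C_x\eta^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $R=1+|x|+|z|+\max_{i,k}|\hat X_k^i|$. Along the diffusion $Z$ we have $\|R\|_4\le\C_xn$. Steps 3 and 4 in the proof of Proposition~\ref{err} therefore remain valid if each $\hat p_k$ is perturbed by at most $n^{-3}R^2$.

We have $|\hat p_k|\le\C_1R$ for a constant $\C_1$ of type $\C$. Put $R_*=(1+\sqrt d)\C_1n^3$. On $\{R\le R_*\}$, the recursions \eqref{rec} amplify small errors in each step by at most $\C n^c$. Replace the data by their networks. Replace each product by a ReLU network, whose size is logarithmic in the range and the inverse accuracy \cite{Ya}. This gives a network with $(\C n)^{c(1+a)}$ parameters that computes all $\hat p_k$ within $n^{-3}$ on $\{R\le R_*\}$. Clip its output coordinates at $\C_1R_*$. For $R>R_*$, the error is then at most $(1+\sqrt d)\C_1R\le n^{-3}R^2$.

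All other operations in the pointwise mode are affine maps or clippings. For fixed random numbers, $x\mapsto\hat s$ is thus a ReLU network of size $(\C n)^{c(1+a)}$. Integrating its mean square error against $\rho_t$ gives $\C n^{-2/5}$. By Fubini's theorem, some choice of the random numbers attains this bound.
\end{proof}

\subsection{Proof: Proposition~\ref{weak}}

\begin{proof}
Let $\rho^0_t$ be the product solution for $\alpha=0$, with score $s^0$ and drift $b^0$. Write $b=b^0+b^1$. Since $\nabla\ell$ is bounded, every $x$-derivative of $F$ is bounded. So $\log\rho_t$ and $\log\rho_t^0$ have bounded derivatives of each order $\ge1$. For the one-particle factor of $\rho^0$, these bounds do not depend on $N$.

By \eqref{HJ}, the function $\psi=\log(\rho/\rho^0)$ vanishes at $t=0$ and solves
\[
\partial_t\psi=\Tr(D\nabla^2\psi)+|\sigma^\T\nabla\psi|^2+V\cdot\nabla\psi-\Xi,\qquad V=2Ds^0-b,\qquad \Xi=\nabla\cdot b^1+b^1\cdot s^0 .
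\]
The function $\Xi$ is a sum of pair terms with weights $\alpha_{ij}$. The field $V$ consists of such terms and one-particle terms. Let $|\cdot|_\infty$ be the maximum norm. The Schur test gives a constant $a$, independent of $N$ and bounded as $T\to0$, such that with $a'=a(1+\bar\alpha)$,
\[
|\nabla\Xi|_\infty+\|\nabla^2\Xi\|\le a\bar\alpha,\qquad
\max_i\sum_j|\partial_iV_j|+\|\nabla V\|\le a',\qquad
\Bigl\|\sum_jp_j\nabla^2V_j\Bigr\|\le a'|p|_\infty .
\]
Put $m_1(t)=\sup_x|\nabla\psi_t|_\infty$ and $m_2(t)=\sup_x\|\nabla^2\psi_t\|$. Differentiate the equation once along a coordinate, and twice along a unit vector. The maximum principle for $\Tr(D\nabla^2)+(V+2D\nabla\psi)\cdot\nabla$ gives
\[
m_1(t)\le\int_0^t(a'm_1+a\bar\alpha),\qquad m_2(t)\le\int_0^t(2m_2^2+2a'm_2+a'm_1+a\bar\alpha).
\]
Hence $m_1+m_2\le1$ on $[0,T]$ whenever $2a\bar\alpha Te^{2(1+a')T}<1$. In that case (A.3) holds with $L=1+\sup\|\nabla s^0\|$.
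\end{proof}

\subsection{Proof: Proposition~\ref{lower}}

\begin{proof}
Use coordinates $(y,x)\in\R\times\R^k$. Let $\rho_0$ be the product of $q(y)=\pi^{-1}\sqrt k\operatorname{sech}(\sqrt k\,y)$ and the standard Gaussian. Our drifts act only on $y$, so the $x$-component is $X_u=X_0+\sqrt2\,W_u$. For $u\le t$, write
\[
X_u=\tfrac{1+2u}{1+2t}X_t+\xi_u,
\]
where $\xi$ is independent of $X_t$. Choose an absolute constant $c_0$ such that, for $t=1$, $\mathbb P(\sup_u|\xi_u|^2\le c_0k)\ge\frac12$.

Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $(-\infty,c_0]$ and to $0$ on $[2c_0,\infty)$. Put $\chi_v(x)=\chi(|x-v|^2/k)$. By the Gilbert-Varshamov bound, there is a set $\mathcal V\subset\{\pm3\sqrt{c_0}\}^k$ of at least $e^{k/8}$ points with pairwise Hamming distances above $k/4$. The functions $\chi_v$, $v\in\mathcal V$, have disjoint supports. Our family consists of $f=0$ and the drifts $f^v=(a\chi_v(x),0)$, where $a=c_1\sqrt k$ and $c_1$ is an absolute constant chosen below. Since $|\nabla\chi_v|\le c/\sqrt k$ and $\|\nabla^2\chi_v\|\le c/k$, we have $L_0\le c$. The bound on $M$ is immediate.

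Let $q_t=q*N(0,2t)$, and let $\varphi_t$ be the density of $X_t$. The solution with drift $f^v$ is
\[
\rho_t^v(y,x)=\varphi_t(x)\,\E e^\Psi,\qquad \Psi=\log q_t\Bigl(y-a\int_0^t\chi_v\bigl(\tfrac{1+2u}{1+2t}x+\xi_u\bigr)du\Bigr).
\]
We have $|(\log q_t)'|\le\sqrt k$ and $|(\log q_t)''|\le k$. Thus $|\nabla\Psi|^2+\|\nabla^2\Psi\|\le ck$. The Hessian of $\log\E e^\Psi$ is a tilted mean of $\nabla^2\Psi$ plus a tilted covariance of $\nabla\Psi$. This proves (A.3) with $L\le ck$.

Take $t=1$ and $x_*=(a,0)$. The path $u\mapsto v\min(1,2-2u)$ vanishes at $u=1$ and has squared Cameron-Martin norm $2|v|^2=18c_0k$ for the process $X$. Shift the symmetric event $\{\sup_u|\xi_u|^2\le c_0k\}$ by this path. The Cameron-Martin formula shows that $\chi_v(\xi_u)=1$ for all $u\le\frac12$ with probability at least $\frac12e^{-9c_0k}$.

The density $q_1$ is even and decreasing on $[0,\infty)$. The bounds $e^{-|y|}\le\operatorname{sech}y\le2e^{-|y|}$ give $q_1(a/2)/q_1(a)\ge\frac12e^{c_1k/2-k-\sqrt{2k}}$. If $\rho^0$ denotes the solution for $f=0$, then for $c_1$ large,
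\[
\frac{\rho_1^v(x_*)}{\rho_1^0(x_*)}\ge\frac14\exp\Bigl(\frac{c_1k}2-9c_0k-k-\sqrt{2k}\Bigr)\ge e^{3k}.
\]
A successful algorithm therefore distinguishes $f=0$ from each $f^v$ with advantage $1/3$. When run on $f=0$, it must query the support of each $f^v$ with probability at least $1/3$. The supports are disjoint, so the expected number of queries is at least $|\mathcal V|/3$.
\end{proof}

\end{document}
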